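\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}

\title{Rigidity and an Arcsine Law for the Cost of Adaptedness in Fractional Backward Stochastic Evolution Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

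\begin{document}

\maketitle

\begin{abstract}
We study controlled fractional backward stochastic evolution equations of order $\alpha\in(\frac12,1)$ on $[0,b]$ in which the unknown integrand $z$ depends on a single time variable. We first show that every square-integrable adapted solution has a deterministic state, so a random terminal value $\xi$ can only be met approximately. We then ask what a residual of size $\eps$ costs. Suppose that the system is fully actuated, that the cost has quadratic growth and dominates the drift, and that $\xi$ is square integrable in the domain of the generator. If $\tau\in(0,b)$ is the first time at which $\xi$ is known, the optimal cost is
\[
\eps^{-2\theta/(1-\theta)+o(1)},\qquad \theta=\frac2\pi\arcsin\sqrt{\tau/b}.
\]
The exponent does not depend on the order, the generator or the nonlinearity. It comes from two estimates for a penalized value function, which match up to constants when the generator is bounded. For $\tau\ge b/2$ no spatial regularity of $\xi$ is needed, and the Dirichlet Laplacian shows that the threshold $b/2$ is sharp.
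\end{abstract}

\noindent\textbf{Mathematics Subject Classification (MSC 2020):} 93E20, 60H20, 26A33, 30C85.

\section{Introduction}

A backward stochastic equation reconciles a random terminal condition with an adapted state by means of a second unknown, the martingale integrand. Pardoux and Peng \cite{PP} showed that one process $z_s$ suffices for Lipschitz equations. Hu and Peng \cite{HP} carried this over to evolution equations, and Mahmudov and McKibben \cite{MM} developed the corresponding control theory in Hilbert spaces.

Equations with memory are usually given an integrand $Z(t,s)$ with two time variables. This is the setting of Yong's theory of backward stochastic Volterra equations \cite{Yong}, of the Caputo equations of Mahmudov and Ahmadova \cite{MA}, and of the singular infinite-dimensional theory of Wang and Zheng \cite{WZ}. Asadzade and Mahmudov \cite{AM} recently posed control problems for a fractional backward stochastic evolution equation (FBSEE) that keeps the one-parameter integrand:
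\begin{equation}\label{eq}
x_t=S_\alpha(b-t)\xi+\int_t^bK(r-t)\kappa(r,x_r,z_r,u_r)\,dr+\int_t^bK(r-t)z_r\,dB_r ,
\end{equation}
where $K(t)=t^{\alpha-1}P_\alpha(t)$ and $\frac12<\alpha<1$. Their cost functional is
\begin{equation}\label{cost}
\cJ=\E h(x_0)+\frac1{\Gamma(\alpha)}\E\int_0^b(b-t)^{\alpha-1}l(t,x_t,z_t,u_t)\,dt .
\end{equation}
It is stated in \cite{AM} that \eqref{eq} is solvable for every control. We show that this fails: if $\xi$ is not deterministic, no control gives a square-integrable adapted solution (Theorem~\ref{rigid}). The task of keeping the state adapted therefore falls partly on the control, which can perform it only approximately. This raises the question of the present paper. \emph{What is the least cost $\cW(\eps)$ at which adapted processes satisfy \eqref{eq} up to an $L^2$ residual $\eps$?}

The answer is governed by the arcsine distribution function
\begin{equation}\label{theta}
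\theta(s)=\frac2\pi\arcsin\sqrt{s/b},\qquad 0\le s\le b .
\end{equation}
Assume coercivity of the cost and full actuation (Assumptions~\ref{A1} and~\ref{A2}). Let $A$ be the generator, let $\xi\in L^2(\Omega;D(A))$, and let $\tau\in(0,b)$ be the first time at which $\xi$ is measurable. Then
\begin{equation}\label{law}
\lim_{\eps\to0}\frac{\log\cW(\eps)}{\log(1/\eps)}=\frac{2\theta(\tau)}{1-\theta(\tau)} .
\end{equation}
This follows from a finer result, Theorem~\ref{main}, which assigns an explicit price to the information arriving at each time $s$. For example, let $B^1$ be a scalar component of the noise and $0\ne v\in D(A)$. Then $\xi=B^1_{b/2}v$ has $\cW(\eps)\asymp\eps^{-2}|\log\eps|^{-2-2\alpha}$, whereas $\xi=B^1_bv$ has $\log\cW(\eps)\asymp1/\eps$. For data that are merely square integrable in $H$, \eqref{law} remains true when $\tau\ge b/2$ and can fail for every $\tau<b/2$ (Theorem~\ref{rough}).

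The closest earlier results are deterministic. L\"u and Zuazua \cite{LZ} proved that a time-fractional system cannot be brought to permanent rest; see Chorfi, Et-tahri and Maniar \cite{CEM} for the terminal version of that problem. Kinash and Janno \cite{KJ} proved a unique continuation theorem for fractional derivatives. Our rigidity theorem applies the same analyticity mechanism to the integrands in the martingale representation. In the opposite direction, Bucur \cite{Bucur} proved a density theorem for Caputo-stationary functions, and R\"uland and Salo \cite{RS} bounded the cost of approximation for the space-fractional heat equation. Proposition~\ref{scalar} can be read as a sharp quantitative form of the obstruction in \cite{LZ} for the scalar equation. We know of no earlier upper or lower bound for $\cW(\eps)$.

Our main tool is a Carleman quenching function, a classical device of Carleman, Goluzin and Krylov \cite{Aiz}. Power laws given by harmonic measure are familiar in analytic continuation \cite{GH,Tref}, and Brown and Grabovsky \cite{BG} found an arcsine exponent in the extrapolation of completely monotone functions. Here the kernel has a branch point, and the estimates have to be integrated over all arrival times $s$. We therefore need bounds that are sharp up to constants uniformly in $s\in(0,b)$.

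Section 2 fixes the notation and Section 3 proves rigidity. Section 4 solves a scalar extremal problem, from which Section 5 derives the arcsine law. Section 6 treats terminal values without spatial regularity.

\section{Preliminaries}

Let $H$ and $U$ be real separable Hilbert spaces. Let $B$ be a nonzero $Q$-Wiener process, $\{\cF_t\}_{t\le b}$ its augmented natural filtration, and $\E_t=\E[\,\cdot\,|\cF_t]$. We write $L_2^0$ for the Hilbert--Schmidt space of integrands, and $B^1$ for a scalar component of $B$ normalized to be a standard Brownian motion. Adapted processes are taken in progressively measurable versions. The terminal value $\xi\in L^2(\Omega,\cF_b;H)$ is represented as
\[
\xi=\E\xi+\int_0^b\eta_s\,dB_s .
\]
The \emph{revelation time} $\tau=\tau(\xi)$ is the least $t$ for which $\xi$ is $\cF_t$-measurable. Equivalently, it is the least $t$ such that $\eta=0$ a.e.\ on $\Omega\times(t,b)$.

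Let $A$ generate a $C_0$-semigroup $S(t)$ on $H$. Fix $\lambda_0\ge1$ larger than its growth bound and put $\Theta=(\lambda_0-A)^{-1}$. Then $\Theta$ is injective and $A\Theta$ is bounded. Operators on $H$ act on $L_2^0$ by composition. Throughout, $\alpha\in(\frac12,1)$, and $\asymp$ denotes two-sided comparison up to positive constants.

\begin{definition}[\cite{Baz,Zhou}]
Let $M_\alpha(r)=\sum_{n\ge0}(-r)^n/(n!\,\Gamma(1-\alpha-\alpha n))$ be the Wright function. The fractional resolvent operators are
\[
S_\alpha(t)=\int_0^\infty M_\alpha(r)S(t^\alpha r)\,dr,\qquad
P_\alpha(t)=\int_0^\infty\alpha rM_\alpha(r)S(t^\alpha r)\,dr .
\]
\end{definition}

These are the standard operators for the Caputo equation. The printed Definition 2.5 of \cite{AM} differs from them, and we take the standard ones to be intended. The function $M_\alpha$ is a probability density on $(0,\infty)$, and $M_\alpha,M_\alpha'$ decay faster than any exponential \cite{Wright}. Put $k(t)=t^{\alpha-1}/\Gamma(\alpha)$ and $K(t)=t^{\alpha-1}P_\alpha(t)$, both extended by zero to $t\le0$. On $(0,b]$ we have $\|S_\alpha\|\le C$, $\|K\|\le Ck$ and $k\in L^2$. The Laplace transforms of $S_\alpha$ and $K$ are $p^{\alpha-1}(p^\alpha-A)^{-1}$ and $(p^\alpha-A)^{-1}$. Hence
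\begin{equation}\label{res}
S_\alpha v=v+k*S_\alpha Av=v+1*KAv,\qquad Kv=kv+k*KAv,\qquad v\in D(A).
\end{equation}
For a measure $\mu=g\,dr+z\delta_s$ on $[0,b]$ we write
\[
(\cI\mu)(t)=\int k(r-t)\,\mu(dr),\qquad(\cK\mu)(t)=\int K(r-t)\,\mu(dr),
\]
and we identify a function $g$ with $g\,dr$.

\begin{lemma}\label{basic}
\leavevmode
\begin{enumerate}
\item[(i)] If $v\in H$ and $\rho=S_\alpha(b-\cdot)v+\cK\mu$, then $\Theta\rho=\Theta v+\cI(\Theta\mu+A\Theta\rho)$.
\item[(ii)] If $g$ is a bounded real function, $y=1+\cI g$ and $v\in D(A)$, then
\[
yv=S_\alpha(b-\cdot)v+\cK(gv-yAv).
\]
\item[(iii)] For $v\in H$ and $0<t\le b$, we have $\|\int_0^tK(r)v\,dr\|+t^\alpha\|S_\alpha(t)v\|\le C\|\Theta v\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is \eqref{res} applied on the range of $\Theta$. For (ii), add the identities $S_\alpha(b-\cdot)v=v+\cK(Av)$ and $\cK(gv)=(\cI g)v+\cK((\cI g)Av)$. For (iii), write $v=\lambda_0v'-Av'$ with $v'=\Theta v$. We have $\int_0^tK(r)Av'\,dr=S_\alpha(t)v'-v'$, and integration by parts gives
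\[
t^\alpha S_\alpha(t)Av'=-M_\alpha(0)v'-\int_0^\infty M_\alpha'(r)S(t^\alpha r)v'\,dr .
\]
Both expressions have norm at most $C\|v'\|$.
\end{proof}

\section{Rigidity of adapted solutions}

Let $\kappa:[0,b]\times H\times L_2^0\times U\to H$ be measurable. A \emph{triple} is an adapted process $(x,z,u)$ such that $x$, $z$, $u$ and the drift
\[
f_t=\kappa(t,x_t,z_t,u_t)
\]
are square integrable on $\Omega\times(0,b)$. Its \emph{residual} $R_t$ is the left side of \eqref{eq} minus the right side, which is defined for a.e.\ $t$. Its \emph{defect} is
\[
\cD=\Big(\E\int_0^b\|R_t\|^2dt\Big)^{1/2}.
\]
A square-integrable adapted solution of \eqref{eq} is a triple with $\cD=0$.

Given a triple, write $f_r=\E f_r+\int_0^r\sigma(r,s)\,dB_s$, with $\sigma$ jointly measurable and $\sigma(r,s)=0$ for $s>r$. For $t,s\in(0,b)$ define
\begin{equation}\label{rho}
\rho(t,s)=S_\alpha(b-t)\eta_s+\cK\big(\sigma(\cdot,s)+z_s\delta_s\big)(t),
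\end{equation}
and put
\[
a_s=\|\rho(\cdot,s)\|_{L^2(0,s)},\qquad c_s=\|\eta_s\|+\|\sigma(\cdot,s)\|_{L^2(s,b)} .
\]

\begin{lemma}\label{reduce}
We have $\E\int_0^ba_s^2\,ds\le\cD^2$, with equality if $\E_tR_t=0$ for a.e.\ $t$. Moreover, for a.e.\ $s$ and almost surely, the functions
\[
g=\mathbf 1_{(s,b)}\big(\Theta\sigma(\cdot,s)+A\Theta\rho(\cdot,s)\big),\qquad y=\Theta\eta_s+\cI(g+\Theta z_s\delta_s)
\]
satisfy
\begin{equation}\label{gy}
\|g\|_{L^2(s,b)}\le Cc_s,\qquad\|y\|_{L^2(0,s)}\le Ca_s,\qquad y=\Theta\rho(\cdot,s)\ \text{ on }(s,b).
\end{equation}
\end{lemma}

\begin{proof}
Since $x_t$ is $\cF_t$-measurable, the stochastic Fubini theorem gives
\[
R_t-\E_tR_t=-\int_t^b\rho(t,s)\,dB_s .
\]
The first assertion follows from the It\^o isometry. For $t>s$ the term containing $z_s$ in \eqref{rho} vanishes, so $\|\rho(t,s)\|\le Cc_s$. This bounds $g$. Finally, Lemma~\ref{basic}(i) gives
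\[
y=\Theta\rho(\cdot,s)-\cI\big(\mathbf 1_{(0,s)}A\Theta\rho(\cdot,s)\big),
\]
which implies both statements about $y$.
\end{proof}

\begin{theorem}\label{rigid}
If a triple solves \eqref{eq}, then $\xi$ is deterministic, $z=0$, and $x_t$ and $f_t$ are deterministic for a.e.\ $t$.
\end{theorem}

\begin{proof}
By Lemma~\ref{reduce}, $a_s=0$ almost surely for a.e.\ $s$. Fix such an $s$ and such a sample point, and let $\mu=g+\Theta z_s\delta_s$. The function
\[
t\mapsto\Theta\eta_s+\int_{[s,b]}k(r-t)\,\mu(dr)
\]
is real analytic on $(-\infty,s)$ and vanishes on $(0,s)$. It therefore vanishes for all $t<s$. Letting $t\to-\infty$ gives $\eta_s=0$. For $T>b$ we then have
\[
0=\int(1+r/T)^{\alpha-1}\mu(dr)=\sum_{n\ge0}\binom{\alpha-1}{n}T^{-n}\int r^n\mu(dr).
\]
None of the binomial coefficients is zero. Thus all moments of $\mu$ vanish and $\mu=0$, which means $z_s=0$ and $g=0$. Now $y=0$ on $(s,b)$, so $\rho(\cdot,s)=0$ there by \eqref{gy}, and the definition of $g$ gives $\sigma(\cdot,s)=0$. Hence $\xi$ and $f$ are deterministic, and so is $x$ by \eqref{eq}.
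\end{proof}

In particular, the solvability statement following Assumption 3.1 of \cite{AM} fails whenever $\xi$ is not deterministic. For $\alpha=1$, the semigroup law factors $S(s-t)$ out of \eqref{rho}, and one choice of $z_s$ cancels $\rho(t,s)$ for all $t<s$. For $\alpha<1$ there is no such factorization.

\section{A scalar extremal problem}

Lemma~\ref{reduce} leads to a deterministic problem: choose $g$ on $(s,b)$ so that $1+\cI g$ is small on $(0,s)$. For $\Lambda\ge1$ and $0<s<b$, define
\begin{equation}\label{weight}
w_\Lambda(s)=\left(\frac{\Lambda}{\big(1+b^{-1}\sqrt{s(b-s)}\,\log\Lambda\big)^{\alpha}}\right)^{\theta(s)} .
\end{equation}
Note that
\begin{equation}\label{wcrude}
\max\Big\{1,\frac{\Lambda^{\theta(s)}}{1+\log\Lambda}\Big\}\le w_\Lambda(s)\le\Lambda^{\theta(s)} .
\end{equation}

\begin{proposition}\label{scalar}
There is $C=C(\alpha,b)$ such that the following holds for all $\Lambda\ge1$ and $s\in(0,b)$.
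\begin{enumerate}
\item[(i)] There is a real function $g_s$, vanishing outside $(s,b)$ and with $(s,r)\mapsto g_s(r)$ Borel, such that
\[
\|g_s\|_\infty+\Lambda\sup_{0\le t<s}|1+(\cI g_s)(t)|\le Cw_\Lambda(s).
\]
\item[(ii)] Let $X$ be a Hilbert space, $v,z\in X$, $g\in L^1(s,b;X)$ and $y=v+\cI(g+z\delta_s)$. Then
\[
w_\Lambda(s)\|v\|\le C\big(\|v\|+\|z\|+\|g\|_{L^1(s,b)}+\Lambda\|y\|_{L^1(0,s)}\big).
\]
\end{enumerate}
\end{proposition}

By scaling we take $b=1$ in the rest of this section. Write $\theta=\theta(s)$, $w=w_\Lambda(s)$ and
\[
d=\sqrt{s(1-s)},\qquad\nu=\log\Lambda-\alpha\log(1+d\log\Lambda),\qquad m=1+d\nu .
\]
Since $d\le\frac12$, we have $\frac12\log\Lambda\le\nu\le\log\Lambda$. Therefore
\begin{equation}\label{num}
w=e^{\nu\theta},\qquad e^\nu m^\alpha\le\Lambda\le2e^\nu m^\alpha .
\end{equation}

\subsection{The quenching function}

The principal root $p(\zeta)=\sqrt{\zeta/(\zeta-1)}$ maps the complement of $[0,1]$ in the Riemann sphere onto the right half-plane. With $a=\sqrt{s/(1-s)}$ and principal logarithms, put
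\[
q(\zeta)=\frac1{\pi i}\big[\log(p(\zeta)+ia)-\log(p(\zeta)-ia)\big].
\]
Then $0<\operatorname{Re}q<1$. On $\mathbb R\setminus[0,1]$ the function $q=\frac2\pi\arctan(a/p)$ is real, and $q(\infty)=\theta$. For real $\zeta\ge2$,
\begin{equation}\label{qlow}
q'(\zeta)=\frac{d}{\pi(\zeta-s)\sqrt{\zeta(\zeta-1)}}\le\frac d{\zeta^2},\qquad\text{so}\qquad q(\zeta)\ge\theta-\frac d\zeta .
\end{equation}
Since $p(t+i0)=-i\sqrt{t/(1-t)}$ for $0<t<1$, the boundary values from above are
\[
q(t+i0)=\mathbf 1_{(0,s)}(t)+i\psi(t),\qquad
\psi(t)=\frac1\pi\log\frac{\sqrt{s(1-t)}+\sqrt{t(1-s)}}{\big|\sqrt{s(1-t)}-\sqrt{t(1-s)}\big|}.
\]
Thus $\operatorname{Re}q$ is the harmonic measure of $(0,s)$.

From now on $\zeta$ lies in the closed upper half-plane, and powers are taken with arguments in $[0,\pi]$. Let
\[
\Phi(\zeta)=\tfrac14\big(\sqrt\zeta+\sqrt{\zeta-1}\big)^2 .
\]
This function has no zeros, takes values in the closed upper half-plane, and equals $\zeta+O(1)$ at infinity. It is negative on $(-\infty,0)$, and $0<\Phi(\zeta)\le\zeta$ on $(1,\infty)$. On $[0,1]$ it equals $\frac14e^{i\chi(t)}$, where $\chi(t)=2\arccos\sqrt t$.

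\begin{lemma}\label{osc}
For $|\gamma|\le2$, every interval $J\subset(0,1)$ and every $t_0\in[0,1]$,
\[
\Big|\int_Je^{i(\nu\psi+\gamma\chi)}dt\Big|\le\frac Cm,\qquad
\Big|\int_J|t-t_0|^{\alpha-1}e^{i(\nu\psi+\gamma\chi)}dt\Big|\le\frac C{m^\alpha},
\]
where $C$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
Differentiation gives
\[
\psi'(t)=\frac d{\pi(s-t)\sqrt{t(1-t)}} .
\]
Hence $|\psi'|\ge2d/\pi$, and $\log|\psi'|$ is convex on $(0,s)$ and on $(s,1)$. So $(0,1)$ splits into at most four intervals on which $\psi'$ is monotone. Van der Corput's lemma \cite[Ch.~VIII]{Stein} bounds $|\int e^{i\phi}|$ by $3/\inf|\phi'|$ when $\phi'$ is monotone. It gives
\[
\Big|\int_Je^{i\nu\psi}dt\Big|\le C\min\{1,(d\nu)^{-1}\}\le C/m .
\]
The factor $e^{i\gamma\chi}$ has variation at most $2\pi$, so integration by parts proves the first bound.

In the second integral, the set $|t-t_0|\le1/m$ contributes at most $Cm^{-\alpha}$. On each remaining interval $|t-t_0|^{\alpha-1}$ is monotone and at most $m^{1-\alpha}$. Integrate by parts and use the first bound.
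\end{proof}

We shall apply Cauchy's theorem on large upper half-discs. Since $|e^{\pm\nu q}|\le e^\nu$, each integrand below is continuous up to the real axis except at finitely many points $\zeta_0$, where it is $O(|\zeta-\zeta_0|^{\alpha-1})$. Small indentations around these points contribute nothing in the limit.

\subsection{The control}

\begin{proof}[Proof of Proposition~\ref{scalar}(i)]
Define
\begin{equation}\label{chirp}
g_s(r)=-\frac{4^\alpha\Gamma(\alpha)}\pi\,w\,\sin\big(\nu\psi(r)+\alpha\chi(r)\big),\qquad s<r<1 .
\end{equation}
Clearly $\|g_s\|_\infty\le Cw$. Fix $t\in[0,s)$ and let
\[
F(\zeta)=(\zeta-t)^{\alpha-1}\Phi(\zeta)^{-\alpha}e^{\nu(\theta-q(\zeta))}.
\]
This function is real on $(1,\infty)$. It is also real on $(-\infty,0)$, where the two powers have total argument $-\pi$. At infinity $F=\zeta^{-1}+O(|\zeta|^{-2})$. Cauchy's theorem therefore gives $\im\int_0^1F=-\pi$. On $(s,1)$ we have $\im F(r)=\pi k(r-t)g_s(r)$. Consequently
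\[
1+(\cI g_s)(t)=-\frac1\pi\im\int_0^sF(r)\,dr .
\]
On each of $(0,t)$ and $(t,s)$, the function $F(r)$ is a unimodular constant times
\[
4^\alpha we^{-\nu}|r-t|^{\alpha-1}e^{-i(\nu\psi(r)+\alpha\chi(r))}.
\]
By Lemma~\ref{osc} and \eqref{num}, $|1+(\cI g_s)(t)|\le Cwe^{-\nu}m^{-\alpha}\le Cw/\Lambda$.
\end{proof}

\subsection{The dual test function}

\begin{proof}[Proof of Proposition~\ref{scalar}(ii)]
Let
\[
G(\zeta)=e^{i\pi(1+\alpha)}\Phi(\zeta)^{-1-\alpha}e^{\nu q(\zeta)},\qquad\varphi=\im G\ \text{ on }(0,s).
\]
Then $|\varphi|\le16e^\nu$, and $G$ is real on $(-\infty,0)$. On $(s,1)$, $G$ is a constant of modulus $4^{1+\alpha}$ times $e^{i(\nu\psi-(1+\alpha)\chi)}$. Since $G=O(|\zeta|^{-1-\alpha})$ at infinity, $\int_{\mathbb R}G=0$. Taking imaginary parts gives
\[
\int_0^s\varphi\,dt=\sin(\pi\alpha)\int_1^\infty\Phi^{-1-\alpha}e^{\nu q}\,d\zeta-\im\int_s^1G\,dt .
\]
The first integrand on the right is positive. For $\zeta\ge2m$ it is at least $e^{-1/2}w\zeta^{-1-\alpha}$, by \eqref{qlow}. Together with Lemma~\ref{osc}, this yields
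\begin{equation}\label{mass}
\int_0^s\varphi\,dt\ge c\,wm^{-\alpha}-Cm^{-1},\qquad c=c(\alpha)>0 .
\end{equation}

For $r\in[s,1]$ let $G_r(\zeta)=e^{i\pi(1-\alpha)}(\zeta-r)^{\alpha-1}G(\zeta)$. For real $\zeta<r$ this equals $(r-\zeta)^{\alpha-1}G(\zeta)$. It is real on $(-\infty,0)$ and on $(1,\infty)$, and it is $O(|\zeta|^{-2})$ at infinity. Hence $\im\int_0^1G_r=0$. Lemma~\ref{osc} on $(s,r)$ and $(r,1)$ now gives
\begin{equation}\label{small}
\Big|\int_0^s(r-t)^{\alpha-1}\varphi(t)\,dt\Big|=\Big|\im\int_s^1G_r\,dt\Big|\le Cm^{-\alpha}.
\end{equation}
Multiply $v=y-\cI(g+z\delta_s)$ by $\varphi$ and integrate over $(0,s)$. By Fubini's theorem, \eqref{mass} and \eqref{small},
\[
(c\,wm^{-\alpha}-Cm^{-1})\|v\|\le16e^\nu\|y\|_{L^1(0,s)}+Cm^{-\alpha}\big(\|g\|_{L^1}+\|z\|\big).
\]
Multiply by $m^\alpha$ and use \eqref{num}.
\end{proof}

\section{The arcsine law}

We call a triple \emph{admissible} if it satisfies the conditional expectation of \eqref{eq}:
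\begin{equation}\label{adm}
x_t=\E_t\big[S_\alpha(b-t)\xi+(\cK f)(t)\big],\qquad0\le t\le b .
\end{equation}
This gives $x_b=\xi$ and makes $x_0$ well defined. An admissible triple satisfies \eqref{eq} exactly once $K(s-t)z_s$ is replaced by the two-parameter integrand $Z(t,s)=K(s-t)z_s-\rho(t,s)$. Its defect is the $L^2$ distance between these two integrands.

\paragraph{Problem A.} With $\cJ$ given by \eqref{cost} and infima taken over admissible triples, estimate
\[
\cW(\eps)=\inf\{\cJ:\cD\le\eps\}\qquad\text{and}\qquad V_\Lambda=\inf\{\cJ+\Lambda^2\cD^2\}.
\]

The functions $h$ and $l$ are measurable and nonnegative. We use the following assumptions.

\begin{assumption}[coercivity]\label{A1}
There are constants $L,L_1\ge0$, with $L_1=0$ if $A$ is unbounded, such that
\[
\|\kappa(t,x,z,u)\|^2\le L\big(1+\|x\|^2+l(t,x,z,u)\big)+L_1\|z\|^2 .
\]
\end{assumption}

\begin{assumption}[full actuation]\label{A2}
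There are a constant $L$ and a measurable map $\hat u:[0,b]\times H\times H\to U$ such that, with $\hat u=\hat u(t,x,f)$,
\[
\kappa(t,x,0,\hat u)=f,\qquad h(x)+\|\hat u\|^2+l(t,x,0,\hat u)\le L(1+\|x\|^2+\|f\|^2).
\]
\end{assumption}

In the linear-quadratic problem of \cite{AM} one has $\kappa=\mathsf Bu+\mathsf Cz$, $h=\langle\mathsf Gx,x\rangle$ and $l=\langle\Pi_tu,u\rangle$. Suppose the coefficients are bounded, $\mathsf G\ge0$, and $\Pi$ is uniformly positive. Then Assumption~\ref{A1} holds if $A$ is bounded or $\mathsf C=0$, and Assumption~\ref{A2} holds if $\mathsf B$ is onto.

\begin{theorem}\label{main}
The following estimates hold with $C$ independent of $\xi$ and $\Lambda\ge1$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{A1},
\[
\int_0^bw_\Lambda(s)^2\,\E\|\Theta\eta_s\|^2ds\le C\big(1+\E\|\xi\|^2+V_\Lambda\big).
\]
\item[(ii)] Under Assumption~\ref{A2}, if $\xi\in L^2(\Omega;D(A))$, then
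\[
V_\Lambda\le C\Big(1+\E\|\xi\|^2+\int_0^bw_\Lambda(s)^2\,\E\|\Theta^{-1}\eta_s\|^2ds\Big).
\]
\end{enumerate}
In particular, if $A$ is bounded and both assumptions hold, then
\[
1+\E\|\xi\|^2+V_\Lambda\asymp1+\|\E\xi\|^2+\int_0^bw_\Lambda(s)^2\,\E\|\eta_s\|^2ds .
\]
\end{theorem}

\begin{proof}
(i) Since $w_\Lambda\le\Lambda$, we may assume that $\Lambda$ exceeds any fixed constant. We have $\theta(s)\le\sqrt{s/b}$, so $w_\Lambda(s)\le C$ for $s\le1/\Lambda$. It remains to estimate the integral over $(1/\Lambda,b)$. Fix an admissible triple and put
\[
M=1+\E\|\xi\|^2+\cJ+\Lambda^2\cD^2 .
\]
Let $\|\cdot\|_*$ be the $L^2$ norm on $\Omega\times(1/\Lambda,b)$. By Lemma~\ref{reduce} and the It\^o isometry,
\begin{equation}\label{ac}
\Lambda^2\|a\|_*^2\le M,\qquad\|c\|_*^2\le2\E\|\xi\|^2+2\|f\|_*^2 .
\end{equation}

Let $s>1/\Lambda$, and take $g,y$ from Lemma~\ref{reduce}. Then
\[
k(s-t)\Theta z_s=y(t)-\Theta\eta_s-(\cI g)(t),\qquad\|\Theta\eta_s+\cI g\|_\infty\le Cc_s .
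\]
Taking $L^2$ norms over $(s-1/\Lambda,s)$ gives
\begin{equation}\label{zest}
\|\Theta z_s\|\le C\Lambda^{\alpha-1/2}a_s+C\Lambda^{\alpha-1}c_s .
\end{equation}
Proposition~\ref{scalar}(ii) with $X=L_2^0$, together with \eqref{gy} and \eqref{zest}, yields
\[
w_\Lambda(s)\|\Theta\eta_s\|\le C(c_s+\Lambda a_s).
\]
In view of \eqref{ac}, it now suffices to prove $\|f\|_*^2\le CM$.

By \eqref{adm}, $\E\|x_t\|^2\le C\E\|\xi\|^2+C\int_t^b\E\|f_r\|^2dr$. Also $\E\int_0^bl\,dt\le C\cJ$. Assumption~\ref{A1} and Gronwall's inequality on $[1/\Lambda,b]$ give
\[
\|f\|_*^2\le C\big(M+L_1\|z\|_*^2\big).
\]
If $L_1=0$, we are done. Otherwise $\Theta^{-1}$ is bounded, and \eqref{ac} and \eqref{zest} give
\[
\|z\|_*^2\le CM+C\Lambda^{2\alpha-2}\|f\|_*^2 .
\]
For large $\Lambda$ the last term can be absorbed.

(ii) Let $N^2$ denote the integral in the statement. Take $g_s$ from Proposition~\ref{scalar}(i) and put $y_s=1+\cI g_s$. Then $|g_s|+|y_s|\le Cw_\Lambda(s)$ on $[0,b]$. Define
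\[
z=0,\qquad f_r=\int_0^r\big(g_s(r)\eta_s-y_s(r)A\eta_s\big)\,dB_s .
\]
Define $x$ by \eqref{adm} and set $u_t=\hat u(t,x_t,f_t)$. We have $\sup_r\E\|f_r\|^2\le CN^2$, and hence $\sup_t\E\|x_t\|^2\le C(\E\|\xi\|^2+N^2)$. So the triple is admissible and $\cJ\le C(1+\E\|\xi\|^2+N^2)$.

For this triple $\sigma(\cdot,s)=g_s\eta_s-\mathbf 1_{(s,b)}y_sA\eta_s$. By Lemma~\ref{basic}(ii),
\[
\rho(\cdot,s)=y_s\eta_s+\cK\big(\mathbf 1_{(0,s)}y_sA\eta_s\big).
\]
Since $|y_s|\le Cw_\Lambda(s)/\Lambda$ on $(0,s)$, we get $\Lambda a_s\le Cw_\Lambda(s)\|\Theta^{-1}\eta_s\|$. The equality case of Lemma~\ref{reduce} gives $\Lambda^2\cD^2\le CN^2$.
\end{proof}

The two value functions are linked by the following implications, which are immediate from the definitions and $\cJ\ge0$:
\begin{equation}\label{transfer}
V_\Lambda\ge2\Lambda^2\eps^2\ \Rightarrow\ \cW(\eps)\ge\Lambda^2\eps^2,\qquad\quad
V_\Lambda<\Lambda^2\eps^2\ \Rightarrow\ \cW(\eps)\le\Lambda^2\eps^2 .
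\end{equation}
Let $0<\vartheta<1$. Choosing $\Lambda^{2-2\vartheta}=\frac12\eps^{-2}$ and $\Lambda^{2-2\vartheta}=2\eps^{-2}$, respectively, we obtain for small $\eps$
\begin{equation}\label{power}
\begin{aligned}
V_\Lambda\ge\Lambda^{2\vartheta}\text{ for large }\Lambda\quad&\Rightarrow\quad\cW(\eps)\ge c\,\eps^{-2\vartheta/(1-\vartheta)},\\
V_\Lambda\le\Lambda^{2\vartheta}\text{ for large }\Lambda\quad&\Rightarrow\quad\cW(\eps)\le C\eps^{-2\vartheta/(1-\vartheta)}.
\end{aligned}
\end{equation}

\begin{theorem}[arcsine law]\label{arcsine}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\xi\in L^2(\Omega;D(A))$ have revelation time $\tau>0$. Then $\cW(\eps)<\infty$ for every $\eps>0$, and \eqref{law} holds. For $\tau=b$ the limit is $+\infty$.
\end{theorem}

\begin{proof}
By Theorem~\ref{main}(ii), \eqref{wcrude} and dominated convergence, $V_\Lambda=o(\Lambda^2)$. So $\cW$ is finite by \eqref{transfer}. Since $\eta$ vanishes after $\tau$, we also have $V_\Lambda\le C_\xi\Lambda^{2\theta(\tau)}$. For every $s<\tau$, the integral $\int_s^\tau\E\|\Theta\eta_r\|^2dr$ is positive because $\Theta$ is injective. Theorem~\ref{main}(i) and \eqref{wcrude} then give
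\begin{equation}\label{lower}
\liminf_{\Lambda\to\infty}\frac{\log V_\Lambda}{\log\Lambda}\ge2\theta(\tau).
\end{equation}
Now apply \eqref{power}.
\end{proof}

The bound \eqref{lower} uses neither Assumption~\ref{A2} nor the spatial regularity of $\xi$. For specific data, Theorem~\ref{main} gives more than the exponent.

\begin{corollary}\label{examples}
Let Assumptions~\ref{A1} and~\ref{A2} hold, let $0\ne v\in D(A)$, and let $\eps\to0$.
\begin{enumerate}
\item[(i)] If $\xi=B^1_\tau v$ with $0<\tau<b$, and $\theta=\theta(\tau)$, then
\[
\cW(\eps)\asymp\eps^{-\frac{2\theta}{1-\theta}}\,|\log\eps|^{-\frac{1+2\alpha\theta}{1-\theta}} .
\]
\item[(ii)] Let $\xi=Xv$, where $X\in L^2(\Omega,\cF_b;\mathbb R)$ satisfies $\E|X-\E_{b-\delta}X|^2\asymp\delta^\gamma$ as $\delta\to0$ for some $\gamma>0$. Then
\[
\log\cW(\eps)\asymp\eps^{-1/\gamma}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $\|\Theta^{\pm1}\eta_s\|$ are constant multiples of $\|\eta_s\|$. Hence $V_\Lambda\asymp\int_0^b w_\Lambda^2\,\E\|\eta_s\|^2ds$ for large $\Lambda$.

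(i) Here $\|\eta_s\|=\|v\|\mathbf 1_{(0,\tau)}(s)$. On $[\tau/2,\tau]$ we have $w_\Lambda(s)\asymp(\Lambda/\log^\alpha\Lambda)^{\theta(s)}$ and $\theta'(s)\asymp1$. The interval $(0,\tau/2)$ contributes a lower power of $\Lambda$. Therefore $V_\Lambda\asymp\Lambda^{2\theta}(\log\Lambda)^{-1-2\alpha\theta}$. Use \eqref{transfer} with $\Lambda^{2-2\theta}=c\,\eps^{-2}|\log\eps|^{-1-2\alpha\theta}$, once for small $c$ and once for large $c$.

(ii) Put $r=\sqrt{1-s/b}$. Then $2r/\pi\le1-\theta(s)\le r$ and $1+r\log\Lambda\le\Lambda^r$. So
\[
\Lambda^{-2r}\le w_\Lambda(s)/\Lambda\le\Lambda^{-2r/\pi}.
\]
The measure $\E\|\eta_s\|^2ds$ gives mass $\asymp r_0^{2\gamma}$ to $\{r\le r_0\}$ for $r_0\le1$. Integration by parts gives $V_\Lambda\asymp\Lambda^2(\log\Lambda)^{-2\gamma}$. Use \eqref{transfer} with $\log\Lambda=c\,\eps^{-1/\gamma}$ for small and large $c$.
\end{proof}

The number $\gamma$ measures the fractional smoothness of $X$ in the sense of \cite{GG}. It equals $1$ for $X=B_b^1$. For $X=\mathbf 1_{\{B^1_b>0\}}$ one has $\E|X-\E_tX|^2=\frac1{2\pi}\arccos(t/b)$, so $\gamma=\frac12$ and $\log\cW(\eps)\asymp\eps^{-2}$.

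\section{Rough terminal values}

We now drop the condition $\xi\in L^2(\Omega;D(A))$. Write $\|\cdot\|_2$ for the norm of $L^2(\Omega;H)$, and let $T_\lambda=-A(\lambda-A)^{-1}$ for $\lambda\ge\lambda_0$. We say that $\xi$ has \emph{regularity} $\beta\in[0,1]$ if $\|T_\lambda\xi\|_2=O(\lambda^{-\beta})$. Every $\xi$ has regularity $0$. Constants in this section may depend on $\xi$.

\begin{theorem}\label{rough}
Let $0<\tau<b$, $0\le\beta\le1$, $\theta=\theta(\tau)$ and $\bar\theta=\max\{\theta,(1-\beta)/2\}$.
\begin{enumerate}
\item[(i)] Let Assumptions~\ref{A1} and~\ref{A2} hold. If $\xi$ has revelation time $\tau$ and regularity $\beta$, then
\[
\frac{2\theta}{1-\theta}\le\liminf_{\eps\to0}\frac{\log\cW(\eps)}{\log(1/\eps)}\le\limsup_{\eps\to0}\frac{\log\cW(\eps)}{\log(1/\eps)}\le\frac{2\bar\theta}{1-\bar\theta}.
\]
Thus \eqref{law} holds whenever $\beta\ge1-2\theta$. In particular, it holds for every square-integrable $\xi$ with $b/2\le\tau<b$.
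\item[(ii)] Let $A$ be the Dirichlet Laplacian on $H=U=L^2(0,\pi)$, and let $\kappa=u$, $l=\|u\|^2$, $h=0$. There is $\xi$ with revelation time $\tau$ and regularity $\beta$ for which $\log\cW(\eps)/\log(1/\eps)\to2\bar\theta/(1-\bar\theta)$.
\end{enumerate}
\end{theorem}

We first smooth the control \eqref{chirp}.

\begin{lemma}\label{smooth}
Let $0<\tau<s<b$. For each $N\ge1$ there is $g\in C^1[0,b]$ such that $y=1+\cI g$ vanishes on $[0,\tau]$ and
\[
\|g\|_\infty+\|y\|_\infty+N\|g\|_{C^1[0,\tau]}\le CN^{\theta(s)},
\]
with $C$ independent of $N$.
\end{lemma}

\begin{proof}
Take $g_s$ from Proposition~\ref{scalar}(i) with $\Lambda=N$, and let $y_s=1+\cI g_s$. Extend them beyond $b$ by $0$ and $1$, respectively. Let $\delta=(s-\tau)/3$, and let $\omega\in C_c^\infty(0,\delta)$ have integral one. Put
\[
\tilde g(t)=\int g_s(t+r)\omega(r)\,dr,\qquad\tilde y(t)=\int y_s(t+r)\omega(r)\,dr .
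\]
Then $\tilde y=1+\cI\tilde g$, the function $\tilde g$ vanishes on $[0,s-\delta]$, and
\[
\|\tilde g\|_\infty+N\|\tilde y\|_{C^2[0,s-\delta]}\le CN^{\theta(s)}.
\]
Choose a smooth $\chi_0$ equal to $1$ on $[0,\tau]$ and to $0$ on $[\tau+\delta,\infty)$. Let
\[
\hat g(t)=-\frac1{\Gamma(1-\alpha)}\int_0^\infty r^{-\alpha}(\chi_0\tilde y)'(t+r)\,dr .
\]
Then $\cI\hat g=\chi_0\tilde y$ and $N\|\hat g\|_{C^1[0,b]}\le CN^{\theta(s)}$. The function $g=\tilde g-\hat g$ has the required properties, with $y=(1-\chi_0)\tilde y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rough}]
(i) The lower bound follows from \eqref{lower} and \eqref{power}. For the upper bound, fix $s\in(\tau,b)$. Let $4^n\le\Lambda<4^{n+1}$ and $\lambda_j=2^j\lambda_0$. Decompose $\xi=\sum_{j=0}^n\xi_j+\xi^*$, where
\[
\xi_0=\xi-T_{\lambda_0}^2\xi,\qquad\xi_j=(T_{\lambda_{j-1}}^2-T_{\lambda_j}^2)\xi,\qquad\xi^*=T_{\lambda_n}^2\xi .
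\]
The resolvent identity gives
\[
T_\lambda^2-T_{2\lambda}^2=\lambda(2\lambda-A)^{-1}(T_\lambda+T_{2\lambda})T_\lambda .
\]
The operators $\lambda(\lambda-A)^{-1}$, $T_\lambda$, $\lambda\Theta T_\lambda$ and $\Theta^{-1}(\lambda-A)^{-1}$ are uniformly bounded for $\lambda\ge\lambda_0$. Also $\xi_0=\lambda_0\Theta(\xi+T_{\lambda_0}\xi)$. It follows that
\begin{equation}\label{blocks}
\|\Theta^{-1}\xi_j\|_2\le C2^{j(1-\beta)},\qquad\|\Theta\xi_j\|_2\le C2^{-j(1+\beta)},\qquad\|\Theta\xi^*\|_2\le C2^{-n(1+\beta)} .
\end{equation}
Take $g_j,y_j$ from Lemma~\ref{smooth} with $N_j=4^{-j}\Lambda$, and define
\[
z=0,\qquad f_r=\mathbf 1_{(\tau,b)}(r)\sum_{j=0}^n\big(g_j(r)\xi_j-y_j(r)A\xi_j\big).
\]
This drift is adapted, because every $\xi_j$ is $\cF_\tau$-measurable. Complete it to an admissible triple as in the proof of Theorem~\ref{main}(ii). Put $\Sigma=\sum_{j=0}^nN_j^{\theta(s)}2^{j(1-\beta)}$. Then \eqref{blocks} gives $\sup_r\|f_r\|_2\le C\Sigma$, so $\cJ\le C\Sigma^2$.

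Let $Y_t=S_\alpha(b-t)\xi+(\cK f)(t)$, so that $R_t=\E_tY_t-Y_t$. Since $Y_t$ is $\cF_\tau$-measurable, $R_t=0$ for $t\ge\tau$. For $t<\tau$, Lemma~\ref{basic}(ii) and the vanishing of $y_j$ on $[0,\tau]$ give
\[
Y_t=S_\alpha(b-t)\xi^*-\sum_{j=0}^n\int_t^\tau g_j(r)K(r-t)\xi_j\,dr .
\]
Integrate by parts, and use Lemma~\ref{basic}(iii) and \eqref{blocks}. We obtain
\[
\Lambda\|R_t\|_2\le\Lambda\|Y_t\|_2\le C\Lambda\|\Theta\xi^*\|_2+C\Lambda\sum_{j=0}^nN_j^{\theta(s)-1}\|\Theta\xi_j\|_2\le C\Sigma .
\]
Thus $V_\Lambda\le C\Sigma^2$. Since $4^jN_j=\Lambda$, each term of $\Sigma$ is at most $\Lambda^{\max\{\theta(s),(1-\beta)/2\}}$, and there are $O(\log\Lambda)$ terms. Apply \eqref{power} and let $s\downarrow\tau$.

(ii) Let $e_n$ be the normalized eigenfunctions, so that $Ae_n=-n^2e_n$. Set
\[
\xi=B^1_\tau\sum_{j\ge1}j^{-1}4^{-j\beta}e_{2^j}.
\]
This has regularity $\beta$, because $\|T_\lambda e_n\|=n^2/(\lambda+n^2)\le(n^2/\lambda)^\beta$. By (i) and \eqref{power}, it suffices to prove
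\begin{equation}\label{heat}
V_\Lambda\ge c\,\Lambda^{1-\beta}/\log^2\Lambda\qquad\text{for large }\Lambda .
\end{equation}
Choose $\lambda=4^j$ with $\lambda\le\sqrt\Lambda<4\lambda$. Fix an admissible triple and $s\in(\tau/2,\tau)$. Let $\bar\rho,\bar\sigma,\bar\eta,\bar z$ be the compositions of $\rho(\cdot,s),\sigma(\cdot,s),\eta_s,z_s$ with the projection onto $e_{2^j}$. Then $\|\bar\eta\|=j^{-1}\lambda^{-\beta}$, and Lemma~\ref{basic}(i) gives
\begin{equation}\label{mode}
\bar\rho=\bar\eta+\cI(\bar\sigma+\bar z\delta_s-\lambda\bar\rho).
\end{equation}
On this eigenspace, $S_\alpha(t)$ is a number in $[0,1]$ that tends to $0$ as $\lambda\to\infty$ for each $t>0$. Moreover $K\ge0$ there, and $\int_0^bK\le1/\lambda$ by \eqref{res}. So \eqref{rho} gives, uniformly in $s$,
\begin{equation}\label{after}
\|\bar\rho\|_{L^1(s,b)}\le o(1)\|\bar\eta\|+\lambda^{-1}\|\bar\sigma\|_{L^1(s,b)} .
\end{equation}
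Fix a nonzero $\varphi\ge0$ in $C_c^\infty(0,\tau/2)$, and let
\[
\varphi_\alpha(t)=\frac1{\Gamma(1-\alpha)}\int_0^t(t-r)^{-\alpha}\varphi'(r)\,dr .
\]
Then $\varphi_\alpha$ is bounded, $k*\varphi_\alpha=\varphi$, and
\[
m_0:=\int_0^b\varphi_\alpha\,dt=\frac1{\Gamma(1-\alpha)}\int_0^b(b-r)^{-\alpha}\varphi(r)\,dr>0 .
\]
Test \eqref{mode} against $\varphi_\alpha$. Since $\varphi=0$ on $[s,b]$, we get
\[
m_0\bar\eta=\int_0^b\varphi_\alpha\bar\rho\,dt+\lambda\int_0^s\varphi\bar\rho\,dt .
\]
For large $\lambda$, \eqref{after} then yields
\[
\lambda\|\bar\eta\|\le C\big(\lambda^2a_s+\|\sigma(\cdot,s)\|_{L^2(s,b)}\big).
\]
Square, take expectations and integrate over $s\in(\tau/2,\tau)$. Since $f=u$ and $\lambda^2\le\Lambda$, this gives $j^{-2}\lambda^{2-2\beta}\le C(\Lambda^2\cD^2+\cJ)$. Hence \eqref{heat} holds.
\end{proof}

\section*{Conclusion}

For the FBSEE \eqref{eq} with a one-parameter integrand, we have proved the following.

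$\bullet$ Every square-integrable adapted solution has a deterministic state and $z=0$.

$\bullet$ Under coercivity and full actuation, and for random $\xi\in L^2(\Omega;D(A))$, the cost of a residual $\eps$ obeys the arcsine law \eqref{law}. The oscillating controls \eqref{chirp} attain the exponent. For bounded generators, the penalized value is determined up to constants and a term of order $1+\E\|\xi\|^2$.

$\bullet$ Under the same assumptions on the system, spatial regularity $\max\{0,1-2\theta(\tau)\}$ suffices for the law when $0<\tau<b$. For the Dirichlet Laplacian no smaller regularity suffices.

The lower bound \eqref{lower} also applies when the control acts on only part of the state. We have not determined the matching upper bound for such systems, nor the constants in Corollary~\ref{examples}.

\begin{thebibliography}{99}
\small
\bibitem{Aiz} L. Aizenberg, \emph{Carleman's Formulas in Complex Analysis}, Kluwer, 1993.
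\bibitem{AM} J. A. Asadzade, N. I. Mahmudov, Stochastic maximum principles and linear-quadratic optimal control problems for fractional backward stochastic evolution equations in Hilbert spaces, arXiv:2601.01631.
\bibitem{Baz} E. Bazhlekova, \emph{Fractional Evolution Equations in Banach Spaces}, Ph.D. thesis, Eindhoven, 2001.
\bibitem{BG} H. J. Brown, Y. Grabovsky, On feasibility of extrapolation of completely monotone functions, arXiv:2401.15178.
\bibitem{Bucur} C. Bucur, Local density of Caputo-stationary functions in the space of smooth functions, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017).
\bibitem{CEM} S.-E. Chorfi, F. Et-tahri, L. Maniar, Lack of terminal null controllability for abstract time-fractional evolution equations, arXiv:2612.17757.
\bibitem{GG} S. Geiss, E. Gobet, Fractional smoothness and applications in finance, in \emph{Advanced Mathematical Methods for Finance}, Springer, 2011.
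\bibitem{GH} Y. Grabovsky, N. Hovsepyan, Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces, arXiv:1907.13325.
\bibitem{HP} Y. Hu, S. Peng, Adapted solution of a backward semilinear stochastic evolution equation, \emph{Stochastic Anal. Appl.} 9 (1991).
\bibitem{KJ} N. Kinash, J. Janno, An inverse problem for a generalized fractional derivative with an application in reconstruction of time- and space-dependent sources in fractional diffusion and wave equations, \emph{Mathematics} 7 (2019), 1138.
\bibitem{LZ} Q. L\"u, E. Zuazua, On the lack of controllability of fractional in time ODE and PDE, \emph{Math. Control Signals Systems} 28 (2016).
\bibitem{MA} N. I. Mahmudov, A. Ahmadova, Some results on backward stochastic differential equations of fractional order, arXiv:2109.11461.
\bibitem{MM} N. I. Mahmudov, M. A. McKibben, On backward stochastic evolution equations in Hilbert spaces and optimal control, \emph{Nonlinear Anal.} 67 (2007).
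\bibitem{PP} E. Pardoux, S. Peng, Adapted solution of a backward stochastic differential equation, \emph{Systems Control Lett.} 14 (1990).
\bibitem{RS} A. R\"uland, M. Salo, Quantitative approximation properties for the fractional heat equation, arXiv:1708.06300.
\bibitem{Stein} E. M. Stein, \emph{Harmonic Analysis}, Princeton University Press, 1993.
\bibitem{Tref} L. N. Trefethen, Quantifying the ill-conditioning of analytic continuation, arXiv:1908.11097.
\bibitem{WZ} T. Wang, M. Zheng, Singular backward stochastic Volterra integral equations in infinite dimensional spaces, arXiv:2312.04094.
\bibitem{Wright} E. M. Wright, The generalized Bessel function of order greater than one, \emph{Quart. J. Math.} 11 (1940).
\bibitem{Yong} J. Yong, Well-posedness and regularity of backward stochastic Volterra integral equations, \emph{Probab. Theory Related Fields} 142 (2008).
\bibitem{Zhou} Y. Zhou, \emph{Basic Theory of Fractional Differential Equations}, World Scientific, 2014.
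\end{thebibliography}

\end{document}
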